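# A SHORT PROOF OF THE GUO–ZHU THEOREM ON CONTINUOUS TIME MARKOV DECISION PROCESSES UNDER AVERAGE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Guo and Zhu on denumerable state continuous time Markov decision processes with finite action sets, cost rates bounded below, and possibly unbounded cost and transition rates. Under their drift and integrability conditions and their bounds on the relative discounted values, the average optimality equation has a solution, and every policy attaining its minimum is optimal among stationary policies for the lim inf average cost. The main step compares average and discounted costs by one change in the order of integration. It needs no ergodic theory, and it shows that three of the original hypotheses can be deleted. A controlled immigration and catastrophe process illustrates the gain.

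## 1. Introduction

Average cost problems for continuous time Markov decision processes (CTMDP) are usually solved by letting a discount rate tend to zero. This produces a constant $g^*$ and a solution of an optimality equation (OE) or inequality. It then remains to show that no policy costs less than $g^*$. We study this step when the state space is denumerable, the cost and transition rates may be unbounded, and the average cost is defined by a lower limit.

Bather [2] treated this criterion for stationary policies, assuming that a solution of the OE is given. Guo and Zhu [7, Theorem 1] constructed a solution under conditions modelled on those of Sennott [11], and proved that it yields optimal policies. Their proof takes the discounted theory from Wu [13] and three auxiliary results from [2]. It sums the OE against the limit of the transition matrix and controls the resulting truncation errors. For this it requires two growth conditions, B (iii) and B (iv), and a coercivity or tightness condition, C.

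Later treatments, such as those of Guo and Hernández-Lerma [6, Chapter 5], Zhang [14] and Cao and Xie [4], define the average cost by an upper limit. For that criterion the lower bound $g^*$ follows at once from the classical inequalities between Abel and Cesàro means. The same reasoning does not prove the theorem of [7], because the inequality for lower limits points the wrong way and can be strict; see Bishop, Feinberg and Zhang [3, Example 2]. In discrete time, Cavazos-Cadena [5] proved the two criteria equivalent when the cost is coercive and some stationary policy is irreducible and ergodic with finite average cost.

Our aim is to obtain all the conclusions of [7, Theorem 1] by an elementary argument. Under the drift and integrability conditions of [7] (Assumption A below), we show that the lim inf average cost $\bar V$ and the discounted cost $V_\alpha$ of any stationary policy $f$ satisfy
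$$\bar V(f,i)\ \ge\ \alpha\inf_{j}V_\alpha(f,j)\qquad\text{for every }\alpha>0. \tag{1.1}$$
The proof takes a few lines. It replaces the limit matrix and the whole truncation argument, so B (iii), B (iv) and C are not needed. We also prove the discounted results that we use, and quote only three textbook properties of the minimal transition function.

Several ideas come from earlier work. The value iteration in Section 3 is standard (compare [7, 14]), and the passage to the limit in Section 4 is that of [7, 11]. The infimum of the discounted value over all states was used by Schäl [10]. For bounded payoffs, Cesàro means are compared with discounted values along a trajectory in the uniform Tauberian theorems of Lehrer and Sorin [8] and Oliu-Barton and Vigeral [9]. Our calculation is also a finite horizon analogue of the identity $\bar V=\alpha\sum_j\pi_jV_\alpha(f,j)$ on a positive recurrent class with stationary law $\pi$; see [12] and [4, Proposition 3.2]. What we add is the direct proof of (1.1) for unbounded costs, without recurrence, and its application to the theorem of [7].

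Section 2 fixes the model and Section 3 treats the discounted problem. The theorem is stated and proved in Section 4. Section 5 gives an example to which the original theorem does not apply.

## 2. Model, notation and definitions

The model is that of [7]. Its data are:

(i) a denumerable state space $S$;

(ii) a finite non-empty action set $A(i)$ for each $i\in S$;

(iii) a real cost rate $r(i,a)$ which is bounded below;

(iv) real transition rates $q(j\mid i,a)$, non-negative for $j\ne i$, with $\sum_j q(j\mid i,a)=0$.

Put $q_i(a):=-q(i\mid i,a)$. Let $F$ be the set of stationary policies, that is, of maps $f$ with $f(i)\in A(i)$ for all $i$. For $f\in F$ write $q_{ij}(f):=q(j\mid i,f(i))$, $q_i(f):=q_i(f(i))$, $Q(f):=(q_{ij}(f))$ and $r(i,f):=r(i,f(i))$. Functions on $S$ are treated as column vectors, and $r(f)$ denotes $r(\cdot,f)$.

Let $P(t,f)=(p_{ij}(t,f))$ be the minimal transition function of $Q(f)$. We use the following standard properties [1, Chapter 2], in which $f$ is suppressed.

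(P1) The matrices $P(t)$ are substochastic, have continuous entries, and satisfy $P(t+s)=P(t)P(s)$.

(P2) The forward equations hold:
$$p_{ij}(t)+\int_0^t p_{ij}(s)q_j\,ds=\delta_{ij}+\int_0^t\sum_{l\ne j}p_{il}(s)q_{lj}\,ds .$$

(P3) For $\alpha>0$, the transform $\int_0^\infty e^{-\alpha t}p_{ij}(t)\,dt$ is the increasing limit of Feller's iterates
$$\varphi^{(0)}_{ij}=0,\qquad \varphi^{(n+1)}_{ij}=\frac{\delta_{ij}+\sum_{l\ne i}q_{il}\varphi^{(n)}_{lj}}{\alpha+q_i}.$$

For $f\in F$, $i\in S$ and $\alpha>0$, the discounted and average costs and their optimal values are
$$V_\alpha(f,i):=\int_0^\infty e^{-\alpha t}\sum_j p_{ij}(t,f)r(j,f)\,dt,\qquad V^*_\alpha(i):=\inf_{f\in F}V_\alpha(f,i),$$
$$\bar V(f,i):=\liminf_{T\to\infty}\frac1T\int_0^T\sum_j p_{ij}(t,f)r(j,f)\,dt,\qquad \bar V^*(i):=\inf_{f\in F}\bar V(f,i).$$
We call $f\in F$ *average cost optimal* when $\bar V(f,i)=\bar V^*(i)$ for all $i$.

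The following is Assumption A of [7], written out in full.

**ASSUMPTION A.** *There are functions $w_1,\dots,w_k:S\to[0,\infty)$ with $W:=w_1+\dots+w_k\ge1$, and a constant $M>0$, such that, with $w_{k+1}:=0$,*

(i) *$\sum_j q(j\mid i,a)w_n(j)\le w_{n+1}(i)$ for $i\in S$, $a\in A(i)$ and $1\le n\le k$;*

(ii) *$\int_0^t\sum_j p_{ij}(s,f)q_j(f)W(j)\,ds<\infty$ for $i\in S$, $t>0$ and $f\in F$;*

(iii) *$|r(i,a)|\le MW(i)$ for $i\in S$ and $a\in A(i)$.*

**LEMMA 1.** *Under Assumption A, $\sum_j p_{ij}(t,f)=1$ for all $i\in S$, $t\ge0$ and $f\in F$.*

PROOF. Let $I:=\int_0^t\sum_j p_{ij}(s,f)q_j(f)\,ds$, which is finite by A (ii) and $W\ge1$. Summing (P2) over $j$ gives $\sum_j p_{ij}(t,f)+I=1+I$. ∎

By Lemma 1, adding a constant $b$ to $r$ adds $b/\alpha$ to every discounted cost and $b$ to every average cost. It preserves Assumption A, with a new $M$, and does not change differences of discounted values. **We therefore assume from now on that $r\ge0$.**

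## 3. Discounted optimality

We need a comparison principle and two of its consequences.

**LEMMA 2.** *Let Assumption A hold and let $\alpha>0$.*

(i) *If $f\in F$ and $v:S\to[0,\infty)$ satisfy $r(f)+Q(f)v\le\alpha v$, then $V_\alpha(f,\cdot)\le v$.*

(ii) *$V_\alpha(f,i)<\infty$ for all $f\in F$ and $i\in S$.*

(iii) *For all $i\in S$,*
$$\alpha V^*_\alpha(i)=\min_{a\in A(i)}\Big\{r(i,a)+\sum_j q(j\mid i,a)V^*_\alpha(j)\Big\}. \tag{3.1}$$

PROOF. On non-negative functions define the monotone operators
$$H_av(i):=\frac{r(i,a)+\sum_{j\ne i}q(j\mid i,a)v(j)}{\alpha+q_i(a)},\qquad H_fv(i):=H_{f(i)}v(i),\qquad Hv(i):=\min_{a\in A(i)}H_av(i).$$
Multiplying the recursion in (P3) by $r(j,f)$ and summing over $j$ shows that $H_f^n0\uparrow V_\alpha(f,\cdot)$.

(i) The hypothesis says that $H_fv\le v$. Hence $H_f^n0\le v$ for every $n$.

(ii) Put $b_0:=0$, $b_n:=(M+b_{n-1})/\alpha$ and $v:=\sum_{n=1}^k b_nw_n$. By A (i) and A (iii),
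$$r(f)+Q(f)v\le\sum_{n=1}^k(M+b_{n-1})w_n=\alpha v,$$
so (i) applies.

(iii) The functions $H^n0$ increase to a limit $v$. Since $H^n0\le H_f^n0$ for every $f$, we have $v\le V^*_\alpha<\infty$. Monotone convergence and the finiteness of $A(i)$ give $Hv=v$. Choose $f$ with $H_fv=v$. Then $V_\alpha(f,\cdot)\le v$ by (i), so $v=V^*_\alpha$. Thus $H_aV^*_\alpha(i)\ge V^*_\alpha(i)$ for all $a\in A(i)$, with equality for some $a$. Multiplying by $\alpha+q_i(a)$ gives (3.1). ∎

## 4. Average criterion

For a fixed state $k_0$, write $u_\alpha(i):=V^*_\alpha(i)-V^*_\alpha(k_0)$. The next assumption consists of the first two of the four parts of Assumption B in [7].

**ASSUMPTION B′.** *There are a state $k_0$, a sequence $\alpha_n\downarrow0$, a constant $N^*$ and a function $h:S\to[0,\infty)$ such that*

(i) *$N^*\le u_{\alpha_n}(i)\le h(i)$ for $n\ge1$ and $i\in S$;*

(ii) *$\sum_j q(j\mid i,a)h(j)<\infty$ for $i\in S$ and $a\in A(i)$.*

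The first inequality in the following lemma is the main step. The second is the classical Abelian inequality, whose proof we include.

**LEMMA 3.** *Under Assumption A, for all $f\in F$, $i\in S$ and $\alpha>0$,*
$$\alpha\inf_{j\in S}V_\alpha(f,j)\ \le\ \bar V(f,i)\ \le\ \liminf_{\beta\downarrow0}\beta V_\beta(f,i).$$

PROOF. Put
$$c(s):=\sum_j p_{ij}(s,f)r(j,f),\qquad C(T):=\int_0^Tc(s)\,ds,\qquad m:=\inf_jV_\alpha(f,j).$$
Since $r\ge0$, Tonelli's theorem justifies every interchange below. By (P1) and Lemma 1, for each $t\ge0$,
$$\int_t^\infty e^{-\alpha(s-t)}c(s)\,ds=\sum_j p_{ij}(t,f)V_\alpha(f,j)\ge m .$$
Fix $0<\theta<1$, multiply by $\alpha$, and integrate over $0\le t\le\theta T$:
$$\alpha m\theta T\le\int_0^\infty c(s)\bigg(\int_0^{\min\{s,\theta T\}}\alpha e^{-\alpha(s-t)}\,dt\bigg)ds .$$
The inner integral never exceeds $1$. For $s\ge T$ it is at most $e^{-\alpha(s-\theta T)}\le e^{-(1-\theta)\alpha s}$. Therefore
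$$\alpha m\theta T\le C(T)+V_{(1-\theta)\alpha}(f,i).$$
The last term does not depend on $T$ and is finite by Lemma 2 (ii). Divide by $T$, let $T\to\infty$, and then let $\theta\uparrow1$. This proves the first inequality.

For the second, take any real $\gamma<\bar V(f,i)$. There is a constant $K$ with $C(T)\ge\gamma T-K$ for all $T\ge0$. Hence
$$\beta V_\beta(f,i)=\beta^2\int_0^\infty e^{-\beta T}C(T)\,dT\ge\gamma-\beta K .$$
Let $\beta\downarrow0$ and then $\gamma\uparrow\bar V(f,i)$. ∎

**THEOREM 1.** *Let Assumptions A and B′ hold.*

(i) *There are a policy $f^*\in F$, a constant $g^*$, a real function $u^*$ on $S$ and a subsequence of $\{\alpha_n\}$, again written $\{\alpha_n\}$, such that for all $i\in S$*

(a) $\displaystyle g^*=\lim_{n\to\infty}\alpha_nV^*_{\alpha_n}(i)$ *and* $\displaystyle u^*(i)=\lim_{n\to\infty}u_{\alpha_n}(i)$;

(b) *the OE holds:*
$$g^*=r(i,f^*)+\sum_j q_{ij}(f^*)u^*(j)=\min_{a\in A(i)}\Big\{r(i,a)+\sum_j q(j\mid i,a)u^*(j)\Big\}. \tag{4.1}$$

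(ii) *The policy $f^*$ is average cost optimal, and $\bar V(f^*,i)=g^*$ for all $i\in S$.*

(iii) *Every $f\in F$ which attains the minimum in (4.1) at each state is average cost optimal.*

PROOF. (i) By B′ (i) and a diagonal argument, pass to a subsequence along which $u_{\alpha_n}$ converges pointwise to a function $u^*$ with $N^*\le u^*\le h$. Since $\sum_j q(j\mid i,a)=0$, equation (3.1) reads
$$\alpha_nV^*_{\alpha_n}(i)=\min_{a\in A(i)}\Big\{r(i,a)+\sum_j q(j\mid i,a)u_{\alpha_n}(j)\Big\}. \tag{4.2}$$
We have $|u_{\alpha_n}|\le h+|N^*|$, and this bound is summable against $|q(\cdot\mid i,a)|$ by B′ (ii). By dominated convergence and the finiteness of $A(i)$, the right side of (4.2) tends to the minimum in (4.1), which is finite. So the left side converges too. Its limit $g^*\ge0$ does not depend on $i$, because
$$\alpha_nV^*_{\alpha_n}(i)-\alpha_nV^*_{\alpha_n}(k_0)=\alpha_nu_{\alpha_n}(i)\to0 .$$
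Take for $f^*(i)$ any action attaining the minimum in (4.1).

(ii) and (iii). For every $f\in F$ and $i\in S$, Lemma 3 and B′ (i) give
$$\bar V(f,i)\ \ge\ \alpha_n\inf_jV^*_{\alpha_n}(j)\ \ge\ \alpha_nV^*_{\alpha_n}(k_0)+\alpha_nN^*\ \longrightarrow\ g^* .$$
Thus $\bar V^*(i)\ge g^*$.

Now let $f$ attain the minimum in (4.1) at each state, and let $\alpha>0$. The non-negative function $v:=u^*-N^*+g^*/\alpha$ satisfies $r(f)+Q(f)v=g^*\le\alpha v$. By Lemma 2 (i),
$$\alpha V_\alpha(f,i)\le g^*+\alpha\,(u^*(i)-N^*).$$
Letting $\alpha\downarrow0$ and using Lemma 3, we get $\bar V(f,i)\le g^*$. Hence $\bar V(f,i)=g^*=\bar V^*(i)$ for all $i$. This applies in particular to $f^*$. ∎

**REMARKS.** 1. Theorem 1 has all the conclusions of [7, Theorem 1]. That theorem assumes A, B′ and the following three further conditions.

- B (iii): $r(j,a)\ge\phi_jh(j)\max_{a'\in A(j)}q_j(a')$ for all large $j$ and all $a\in A(j)$, where $\{\phi_j\}$ is non-negative, decreasing and not summable.
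- B (iv): a bound on $q(l\mid j,a)h(l)$, geometric in $l$, when $j$ and $l-j$ are large.
- C: either $\min_a r(i,a)\to\infty$ as $i\to\infty$, or $\lim_{t\to\infty}P(t,f)$ is a stochastic matrix for every $f\in F$.

2. In [7], $f^*$ is obtained as a limit point of discounted optimal policies, and the same choice is available here. Suppose that $f_n$ attains the minimum in (4.2) and that $f$ is a pointwise limit point of $\{f_n\}$. For each $i$ we have $f_n(i)=f(i)$ for infinitely many $n$, so $f$ attains the minimum in (4.1).

## 5. An example

The following model has unbounded cost and transition rates. It satisfies the hypotheses of Theorem 1 but not those of [7, Theorem 1].

**EXAMPLE 1.** Let $i\in S=\{0,1,2,\dots\}$ be the size of a pest population, and let $\lambda,\mu,b,p>0$. Take $A(0)=\{1\}$ and $A(i)=\{0,1\}$ for $i\ge1$. Action 1 tolerates immigration:
$$q(i+1\mid i,1)=q_i(1)=\lambda,\qquad r(0,1)=0,\qquad r(i,1)=b\quad(i\ge1).$$
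Action 0 stops immigration and attempts to remove the whole population:
$$q(0\mid i,0)=q_i(0)=\mu i,\qquad r(i,0)=b+pi\quad(i\ge1).$$

(1) *Assumption A is satisfied.* Parts (i) and (iii) hold with $w_1(i)=i$, $w_2(i)=\lambda+1$ and $M=b+p$. Under any policy, the state at time $s$ is stochastically at most $i$ plus a Poisson variable of mean $\lambda s$. Since $q_j(f)W(j)$ is bounded by a quadratic in $j$, part (ii) follows.

(2) *Assumption B′ is satisfied.* Take $k_0=0$. Using action 0 in (3.1) gives $0\le b+pi-\mu i\,u_\alpha(i)$ for $i\ge1$. Hence $u_\alpha\le h:=(b+p)/\mu$, and this constant function satisfies B′ (ii). The policy $f\equiv1$ shows that $V^*_\alpha(0)\le b/\alpha$. Let $\tau$ be the hitting time of $0$. The cost rate before $\tau$ is at least $b$, so the strong Markov property gives, for every $f\in F$,
$$V_\alpha(f,i)\ge E^f_i\Big[(1-e^{-\alpha\tau})\frac b\alpha+e^{-\alpha\tau}V^*_\alpha(0)\Big]\ge V^*_\alpha(0).$$
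Thus we may take $N^*=0$.

(3) *Condition C fails.* We have $\min_ar(i,a)=b$ for all $i\ge1$. Moreover, under $f\equiv1$ the population grows as a Poisson process, so every entry of $P(t,f)$ tends to zero.

By (1), (2) and Theorem 1, this model has a solution of the OE and an average cost optimal stationary policy.
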